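# Limits of Learning With Selected Gaussian Features of a Common Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) fits $n$ translates of a flat radial kernel whose centers are chosen without the labels. This article determines what is gained when the centers, the coefficients, and the kernel parameter may depend arbitrarily on the target. We treat the Gaussian kernel $\exp(-\delta\|x-\theta\|^2)$, with one $\delta$ shared by all features and with uniform inputs on the unit ball of $\mathbb R^d$. On Hölder classes of order $r$, only a constant is gained: the worst-case $L^2$ error is at least $cn^{-r/d}$, with or without clipping. For this family, the result removes the logarithm from the lower bound of Maiorov and Meir. On the Besov classes $B^r_{p,\infty}$ with $\gamma=r/d>\nu=1/p-1/2>0$, the error has the exact order $n^{-(\gamma-\nu)}$ when $\delta$ is bounded, which is the order given by fixed centers. When $\delta$ is free and $d\ge2$, the exact exponent is $\min\{\gamma,2(\gamma-\nu)\}$. The proofs use a sign-pattern bound that exploits permutation symmetry, a rank inequality, and centers on a real curve whose complex extension fills a cube of frequencies.**

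***Index Terms*—Gaussian kernel, learning theory, lower bounds, nonlinear approximation, selected features.**

## I. Introduction

On a large dataset, the cost of a kernel predictor is set by the number of kernel functions it retains. Least squares with $m$ samples and $n$ features takes $\mathcal O(n^2m)$ operations, and each prediction takes $\mathcal O(n)$. Nyström methods keep $n$ small by drawing the centers at random [17]. Pseudo-input methods go further and optimize the centers against the labels [19].

Lin, Fang, and Chang [11] showed that a flat kernel and centers containing a uniqueness set for polynomials suffice for almost optimal learning, without any penalty. For targets of Hölder smoothness $r$, their algorithm LSF reaches a squared error $\varepsilon$ with

$$n\sim\varepsilon^{-d/(2r)}\tag{1}$$

features, provided that $\varepsilon\ge C(m/\log m)^{-2r/(2r+d)}$. The sample size is optimal up to the logarithm. However, the selection rule ignores the labels, and almost every set of centers satisfies it. The remaining room for improvement therefore lies in (1): a better selection might need fewer features.

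Counting parameters does not settle this question. A selection rule can be discontinuous, and discontinuous rules beat the parameter count for deep networks [22]. Direct covering arguments do not apply either, since the coefficients of LSF blow up as the kernel flattens. To our knowledge, the best lower bound for unrestricted Gaussian features in dimension $d\ge2$ is the order $(n\log n)^{-r/d}$ of Maiorov and Meir [13].

This article answers the question for Gaussian features of a common width and uniform inputs. It makes two contributions.

1) On the Hölder classes of [11], the count (1) is optimal up to a constant among all choices of centers, coefficients, and width.
2) On Besov classes with integrability $p<2$ that embed compactly in $L^2$, selection still gains only a constant as long as the kernel is flat. It gains a power of $n$ once the kernel may narrow at a polynomial rate. For $d\ge2$, we find that power for every such rate. The exponent of fixed features can be doubled in some cases, and never more than doubled.

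Section II introduces the model and two results on its capacity. Section III states the rates. Section IV compares them with earlier work, and Section V concludes. The proofs are in the appendices.

## II. Freely Selected Gaussian Features

Let $\mathbb B^d$ be the unit ball of $\mathbb R^d$, and let $\mathcal P_s^d$ be the space of polynomials of degree at most $s$. We write $A\sim B$ if $A/B$ lies between two positive constants. The constants $c,C$ may change from line to line and never depend on $n$ or $m$.

*Definition 1:* For $n\in\mathbb N$ and $\delta>0$, put

$$\mathcal G_{n,\delta}:=\Big\{\sum_{j=1}^nc_je^{-\delta\|\cdot-\theta_j\|^2}:\ c_j\in\mathbb R,\ \theta_j\in\mathbb R^d\Big\}.$$

This set contains the output of every method that uses $n$ translates of the Gaussian kernel with parameter $\delta$. The centers may be arbitrarily close or far away, and the coefficients are unrestricted.

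On a regular grid, an element of $\mathcal G_{n,\delta}$ is a positive weight times a sum $\sum_jc_jt_j^\alpha$, where $\alpha$ is the grid index and $t_j\in\mathbb R^d$. This leads to the following notion.

*Definition 2:* Let $\psi_1,\dots,\psi_N\in\mathcal P_D^d$. A vector $\sigma\in\{-1,1\}^N$ is an *$n$-term sign pattern* if there are $c_j\in\mathbb R$ and $t_j\in\mathbb R^d$ with $\sigma_i\sum_{j=1}^nc_j\psi_i(t_j)>0$ for all $i$.

*Theorem 1:* If $D\ge1$ and $1\le n\le N$, the number of $n$-term sign patterns is at most

$$\Big(\frac{CN}{n}\Big)^{(d+1)n}\Big(1+\frac{D^d}{n}\Big)^n,\tag{2}$$

where $C$ depends only on $d$.

Warren's theorem [21] gives $(CND/n)^{(d+1)n}$. In our application, $N\sim D^d\sim n$. Warren's bound is then $e^{\mathcal O(n\log n)}$, while (2) is $e^{\mathcal O(n)}$. Theorem 1 is proved in Appendix A.

The second result concerns details much finer than the kernel. To produce a frequency $\Omega$ from a Gaussian of unit width, a Hermite expansion needs degree of order $\Omega^2$. A set of centers that reproduces all polynomials of that degree has order $\Omega^{2d}$ points. Well-selected centers need only about the square root of this number.

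*Theorem 2:* Let $d\ge2$ and $\epsilon>0$. For all $\Omega\ge1$ and $0<\eta<1/2$, there are an integer

$$n\le C(d,\epsilon)\,\Omega^{d+\epsilon}\log^{d+1}(\Omega/\eta)$$

and a finite-dimensional space $V$ of real functions in $L^2(\mathbb R^d)$ with the following properties.

1) Every element of $V$ is an $L^2$ limit of elements of $\mathcal G_{n,1/2}$ whose centers tend to the origin.
2) For every $\xi\in\mathbb R^d$ with $\|\xi\|\le\Omega$, the function $e^{i\xi\cdot x-\|x\|^2/2}$ is within $L^2$ distance $\eta$ of $V+iV$.

The centers, constructed in Appendix B, cluster along a single real-analytic curve.

## III. Theoretical Behaviors

Samples are drawn independently from a distribution $\rho$ on $\mathbb B^d\times[-M,M]$ with regression function $f_\rho$. Throughout, the marginal $\rho_X$ is uniform, and $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_X}$. A lower bound for this marginal is also a lower bound in the distribution-free setting. We denote clipping to $[-M,M]$ by $\pi_M$.

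As in [11], write $r=u+v$ with $u\in\mathbb N_0$ and $0<v\le1$. The class $\mathrm{Lip}^{(r,c_0)}$ consists of the functions whose derivatives of order $u$ are Hölder continuous with exponent $v$ and constant $c_0$.

*Theorem 3:* Let $d\ge1$ and $r,c_0,M>0$. There is $c>0$ such that, for every $n$, some $f\in\mathrm{Lip}^{(r,c_0)}$ with $\|f\|_\infty\le M$ satisfies

$$\rho_X\big\{x:\ |f(x)|\ge cn^{-r/d},\ f(x)g(x)\le0\big\}\ge c\tag{3}$$

for all $\delta>0$ and all $g\in\mathcal G_{n,\delta}$. In particular, $\|f-g\|_\rho^2$ and $\|f-\pi_Mg\|_\rho^2$ are at least $c^3n^{-2r/d}$.

Thus every network misses even the sign of $f$ on a fixed fraction of the ball. Taking $f_\rho=f$ gives the following consequence.

*Corollary 1:* Suppose that an algorithm returns $\pi_Mg$ with $g\in\mathcal G_{n,\delta}$, where $\delta$ and $g$ depend on the data in any way. If the event $\|\pi_Mg-f_\rho\|_\rho^2\le\varepsilon$ has positive probability for every $\rho$ with $f_\rho\in\mathrm{Lip}^{(r,c_0)}$, then $n\ge c\varepsilon^{-d/(2r)}$, whatever the sample size.

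Hence (1) is a threshold for all selection rules. Below a constant multiple of it, the worst-case probability of success is zero.

Selection should be more useful when the roughness of the target is concentrated in a few unknown places. To describe such targets, let

$$0<p<2,\qquad \gamma:=\frac rd,\qquad \nu:=\frac1p-\frac12,\qquad \gamma>\nu.\tag{4}$$

Let $\mathcal B_p^r$ consist of the restrictions to $\mathbb B^d$ of the functions on $\mathbb R^d$ whose Besov quasi-norm

$$\|f\|_{L^p}+\sup_{h\ne0}\|h\|^{-r}\big\|(T_h-I)^{\lfloor r\rfloor+1}f\big\|_{L^p}$$

is at most one, where $T_h$ is translation by $h$. For $0<\Delta\le\infty$, define

$$E_n(\Delta):=\sup_{f\in\mathcal B_p^r}\ \inf_{0<\delta\le\Delta}\ \inf_{g\in\mathcal G_{n,\delta}}\|f-g\|_\rho ,$$

where $\Delta=\infty$ means that $\delta$ is any positive number. Finally, put

$$\beta(a):=\gamma-\nu+\min\{a,1\}\min\{\nu,\gamma-\nu\}.$$

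*Theorem 4:* Assume (4).

1) If $d\ge1$ and $\Delta<\infty$ is fixed, then $E_n(\Delta)\sim n^{-(\gamma-\nu)}$. This order is attained with centers and a width that do not depend on $f$.
2) If $d\ge2$ and $0<a\le\infty$, then $E_n(n^{2a/d})=n^{-\beta(a)+o(1)}$. In particular,

$$E_n(\infty)=n^{-\min\{\gamma,\,2(\gamma-\nu)\}+o(1)}.\tag{5}$$

The upper bounds use only centers in $\mathbb B^d$. If $r>d/p$ and $M\ge2\sup_{f\in\mathcal B_p^r}\|f\|_\infty$, both assertions also hold with $\pi_Mg$ in place of $g$.

The first assertion covers the range $\delta<1/4$ of [11]. In that range, free centers do not improve the worst-case order on $\mathcal B_p^r$. By the second assertion, the exponent grows linearly with $a$ until $\delta$ reaches $n^{2/d}$, and narrower kernels do not increase it.

Formula (5) has a phase transition at $\gamma=2\nu$. Above this value, one width attains the exponent $\gamma$ of nonlinear wavelet approximation. Below it, one width loses a power of $n$. For instance, let $d=2$, $p=1$, and $r=3/2$. The exponent is $1/4$ for flat kernels, $1/2$ for one free width, and $3/4$ for wavelets.

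*Corollary 2:* Let $d\ge2$, $0<p<2$, $r>d/p$, and $0\le a\le\infty$, and let $M$ be as in Theorem 4. Consider algorithms that return $\pi_Mg$ with $g\in\mathcal G_{n,\delta}$, where $n=\lceil m^b\rceil$, $b>0$, and $\delta\le n^{2a/d}$. Put

$$b^*:=\frac{r}{(2r+d)\beta(a)}.$$

If $b>b^*$, some such algorithm has expected squared error $\mathcal O(m^{-2r/(2r+d)})$ uniformly over $f_\rho\in\mathcal B_p^r$. If $b<b^*$, none has.

For $d=2$, $p=1$, and $r=3$, the threshold is $m^{3/8}$ features with flat kernels and $m^{1/4}$ features with a free width. The results of this section are proved in Appendix C.

## IV. Related Work and Discussion

The closest lower bound is that of Maiorov and Meir [13]. It has the order $(n\log n)^{-r/d}$ and covers a larger family, in which every feature has its own affine change of variables. Goebbels [7] and Achour *et al.* [1] use related dimension arguments for other networks. The passage from sign patterns to approximation errors in Theorem 3 follows this tradition. The improvement comes from Theorem 1.

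Bounds without a logarithm were known under additional restrictions. DeVore, Howard, and Micchelli [4] require the parameters to depend continuously on the target. The converse theorems of Mhaskar [14] (see also [15]) measure a Gaussian network by the separation of its centers. Erdélyi [6] dispensed with separation in dimension one by proving, in particular, that $\|g'\|_{L^2(\mathbb R)}\le C\sqrt n\|g\|_{L^2(\mathbb R)}$ for $g\in\mathcal G_{n,1}$. His inequality shows that a frequency $\Omega$ costs at least $c\Omega^2$ centers. Hence Theorem 2 is false for $d=1$.

Hangelbroek and Ron [9] obtained wavelet rates with Gaussians whose widths vary from feature to feature. Our upper bound shares their plan of replacing wavelets by Gaussian sums. Formula (5) identifies, for $d\ge2$ and the classes (4), exactly when a single width achieves the same exponent. For flat kernels, and for a free width when $\gamma<2\nu$, the lower bounds of Theorem 4 exceed $(n\log n)^{-r/d}$ by a power of $n$.

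Several ingredients have classical sources. Counting by critical points goes back to Milnor [16] and Warren [21], and Basu and Riener [2] used permutation symmetry to bound equivariant Betti numbers. The low rank of Hankel matrices of exponential sums is due to Prony and Kronecker. Ma, Wu, and Yang [12] used low-rank moment matrices to prove lower bounds for finite Gaussian mixtures. The idea that a lacunary power series can trace a space-filling curve is due to Salem and Zygmund [18].

Our results have three limitations. They rely on the algebra of the Gaussian and do not cover the other kernels proposed in [11]. Theorem 4(2) determines exponents and leaves factors $n^{o(1)}$ undecided. Finally, the constructions use nearly coincident centers or very flat kernels, and we make no claim about numerical stability or training time.

## V. Conclusion

For Gaussian features of one width and uniform inputs, we have shown the following.

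1) The number of features used by LSF on Hölder classes is optimal up to a constant.
2) On the Besov classes (4), selecting the centers of a flat kernel does not change the order of the error.
3) On these classes with $d\ge2$, selecting the width as well raises the exponent from $\gamma-\nu$ to $\min\{\gamma,2(\gamma-\nu)\}$.

The corresponding questions for multiquadrics, and for a fixed number of distinct widths, are left open.

## Appendix A
## Proof of Theorem 1

The degree of a complex affine algebraic set is the sum of the degrees of all its irreducible components. It bounds the number of isolated points. We use Bézout's inequality in the form given by Heintz [10].

*Lemma 1:* For complex affine algebraic sets, $\deg(X\cap X')\le\deg X\deg X'$ and $\deg(X\times X')=\deg X\deg X'$.

*Proof of Theorem 1:* We associate with each pattern $k!$ isolated solutions of polynomial systems, for some $k\le n$, and then count these solutions.

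Write $\psi=(\psi_1,\dots,\psi_N)$ and $F(c,t)=\sum_{j=1}^kc_j\psi(t_j)$. For $1\le k\le n$, let $U_k\subset\mathbb R^k\times(\mathbb R^d)^k$ be the open set on which all $c_j$ are nonzero and $\psi(t_1),\dots,\psi(t_k)$ are linearly independent.

*Step 1 (Generic choices):* By Sard's theorem, we can choose $b\in(0,\infty)^N$ such that $(\sigma_ib_i)_{i\in I}$ is a regular value of $(F_i)_{i\in I}$ on $U_k$, for every $k$, every $I\subseteq\{1,\dots,N\}$, and all signs $\sigma_i$. Each of the finitely many sets

$$Z=\{(c,t)\in U_k:\ F_i(c,t)=\sigma_ib_i\ \text{for } i\in I\}$$

is then a smooth manifold, and it is empty if $|I|>(d+1)k$.

For $\varphi\in\mathcal P_{4D}^d$, put $\Phi(c,t)=\sum_j|c_j|\varphi(t_j)$. At a point of $U_k$, linear independence provides $p_j\in\mathcal P_D^d$ with $p_j(t_j)=1$ and $p_j(t_l)=0$ for $l\ne j$. The polynomials $\sum_jp_j^2\ell_j$, with $\ell_j$ affine, lie in $\mathcal P_{4D}^d$ and have arbitrary values and gradients at $t_1,\dots,t_k$. So the linear map $\varphi\mapsto d\Phi(c,t)$ is onto the cotangent space at every point of $U_k$.

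By parametric transversality, for almost every $\varphi$, all critical points of $\Phi$ on all the manifolds $Z$ are nondegenerate. Fix such a $\varphi$, close enough to $(1+\|t\|^2)^{2D}$ that $\varphi(t)\ge\frac12(1+\|t\|^2)^{2D}$ everywhere.

*Step 2 (A representative of each pattern):* Given a pattern $\sigma$, minimize $\Phi$ over all sums of at most $n$ terms that satisfy $\sigma_iF_i\ge b_i$ for all $i$. The constraints are feasible by scaling. The minimum is attained, because the problem amounts to minimizing $\sum_{j\le n} w_j$ over sums $F=\sum_{j\le n} w_jv_j$ with $w_j\ge0$ and with $v_j$ in the compact set

$$\{\pm\psi(t)/\varphi(t):t\in\mathbb R^d\}\cup\{0\}.$$

Take a minimizer $(c,t)$ with the least number $k$ of terms. Then $k\ge1$ and all $c_j\ne0$. Suppose that $\sum_ja_j\psi(t_j)=0$ for some $a\ne0$. Then $(c+\tau a,t)$ is feasible for every real $\tau$. Until a coefficient vanishes, $\Phi$ is affine in $\tau$, and hence constant by minimality. Moving until one vanishes gives a minimizer with fewer terms, which is impossible. Thus $(c,t)\in U_k$.

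Let $I$ be the set of active constraints, and let $s_j=\operatorname{sgn}c_j$. The point $(c,t)$ is a local minimum of $\Phi$ on the corresponding $Z$. Therefore there are multipliers $\lambda_i$ such that

$$\begin{aligned}
F_i(c,t)&=\sigma_ib_i, && i\in I,\\
s_j\varphi(t_j)&=\textstyle\sum_{i\in I}\lambda_i\psi_i(t_j), && j\le k,\\
s_j\nabla\varphi(t_j)&=\textstyle\sum_{i\in I}\lambda_i\nabla\psi_i(t_j), && j\le k.
\end{aligned}\tag{6}$$

The last line has been divided by $c_j$. The constraints are regular and the critical point is nondegenerate, so the bordered Hessian is invertible. Up to nonzero row factors, it is the Jacobian of (6) in the unknowns $(c,t,\lambda)$. Hence our solution is isolated among the complex solutions of (6).

The points $t_j$ are distinct. Permuting the triples $(c_j,t_j,s_j)$ therefore gives $k!$ different isolated solutions of systems of the form (6). Each of them determines the pattern, since $\sigma=\operatorname{sgn}F(c,t)$.

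*Step 3 (Counting):* For fixed $k$, a system is specified by $s$, by $I$ with $|I|\le(d+1)k$, and by $(\sigma_i)_{i\in I}$. The number of systems is at most

$$2^k\sum_{l\le(d+1)n}\binom Nl2^l\le(CN/n)^{(d+1)n}.$$

Replace each $t_j$ by the vector of its monomials of degrees $1,\dots,4D$. This map is an isomorphism of $\mathbb C^d$ onto an affine variety $Y$ of degree at most $(4D)^d$. On $Y^k\times\mathbb C^{k+|I|}$, system (6) consists of at most $2(d+1)k$ equations of degree at most two. By Lemma 1, it has at most $(4D)^{dk}4^{(d+1)k}$ isolated solutions. The number of patterns is thus at most

$$(CN/n)^{(d+1)n}\sum_{k=1}^n\frac{D^{dk}}{k!}.$$

Since $D^{dk}\le(1+D^d/n)^nn^k$ and $\sum_kn^k/k!\le e^n$, we obtain (2). ∎

## Appendix B
## Construction of the Centers and Proof of Theorem 2

Let $\sum_{l\ge1}a_l\cos(2\pi l\vartheta)$ be a nonzero real $C^\infty$ function that vanishes on an interval, and put $\zeta(t)=\sum_{l\ge1}a_lt^l$. This function is holomorphic in the unit disc and Lipschitz on its closure. On the interval, $\zeta(e^{2\pi i\vartheta})=i\varsigma(\vartheta)$ with $\varsigma$ real. Since $\zeta$ is not constant, $\varsigma$ is not constant there. Fix a closed subinterval $I\subset(0,1)$ on which neither $\varsigma$ nor $\varsigma'$ vanishes.

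Let $B\ge2$ be an integer and $L=C_0B^d$. Here $C_0\ge5$ is an integer, independent of $B$, so large that $I$ contains pairwise disjoint intervals $I_w$ of the form $[l/L,(l+1)/L]$, one for each digit $w\in\{-B,\dots,B\}^d$. Put

$$\kappa=\frac{\log B}{\log L}<\frac1d\le\frac12,$$

and choose $B$ so large that $1/\kappa\le d+\epsilon$. Constants in this appendix may depend on $B$.

By Weierstrass approximation in $C^1$, there is an odd polynomial $P:\mathbb R\to\mathbb R^d$ such that $v=P\circ\varsigma$ satisfies

$$\|v-w\|_\infty\le\tfrac14,\qquad\|v'\|_\infty\le1\qquad\text{on each } I_w.\tag{7}$$

Define $q(t)=iP(-i\zeta(t))$. Because $P$ is odd, $q$ has real Taylor coefficients and $q(0)=0$. Moreover, $q(e^{2\pi i\vartheta})=iv(\vartheta)$ for $\vartheta\in I$. Choose $J$ with $B^{J-1}\le\Omega<B^J$, and set

$$\Gamma(t)=\sum_{l=0}^{J-1}B^{J-1-l}q\big(t^{L^l}\big),\qquad\Lambda=L^J\le L\,\Omega^{d+\epsilon}.$$

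The curve $\Gamma$ is real for real $t$, and $\Gamma(0)=0$.

*Lemma 2:* For $|t|,|t'|\le1$,

$$\|\Gamma(t)-\Gamma(t')\|\le C(\Lambda|t-t'|)^\kappa.\tag{8}$$

For every $\xi\in\mathbb R^d$ with $\|\xi\|\le\Omega$, there is $t_*$ with $|t_*|=1$, $\operatorname{Re}\Gamma(t_*)=0$, and $\|\Gamma(t_*)-i\xi\|_\infty\le1$.

*Proof:* Put $y_l=L^l|t-t'|$. Since $B^{J-l}=(\Lambda L^{-l})^\kappa$, the left side of (8) is at most

$$C(\Lambda|t-t'|)^\kappa\sum_l\min\{y_l^{-\kappa},y_l^{1-\kappa}\}.$$

The sum is bounded by two geometric series, which proves (8).

For the second claim, we construct nested $L$-adic intervals $T_k$ of length $L^{-k}$, for $0\le k\le J$, and digits $w_k$. On $T_k$ we require that $L^l\vartheta\in I_{w_l}$ modulo one for all $l<k$, and that

$$\|B^{k-J}\xi-\Sigma_k(\vartheta)\|_\infty\le1,\qquad\Sigma_k(\vartheta):=\sum_{l<k}B^{k-1-l}v(L^l\vartheta).\tag{9}$$

This holds for $T_0=[0,1]$. Suppose that it holds for some $k<J$. By (7), each coordinate of $\Sigma_k$ varies on $T_k$ by at most $\sum_{l<k}B^{k-1-l}L^{l-k}\le1/(L-B)$. Hence $B(B^{k-J}\xi-\Sigma_k)$ takes values in $[-B,B]^d$, and its coordinates vary by at most $1/4$.

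Let $w_k$ be a digit nearest to one of these values. Let $T_{k+1}$ be the part of $T_k$ on which $L^k\vartheta\in I_{w_k}$ modulo one. As $\Sigma_{k+1}=B\Sigma_k+v(L^k\vartheta)$, the error in (9) at step $k+1$ is at most $\frac12+\frac14+\frac14$.

Finally, take $t_*=e^{2\pi i\vartheta}$ with $\vartheta\in T_J$. Then $\Gamma(t_*)=i\Sigma_J(\vartheta)$. ∎

*Proof of Theorem 2:* For $w\in\mathbb C^d$, let $e_w(x)=\exp(w\cdot x-\|x\|^2/2)$. The map $w\mapsto e_w$ is entire with values in $L^2(\mathbb R^d)$, and

$$\|e_w\|_{L^2}=\pi^{d/4}\exp(\|\operatorname{Re}w\|^2/2).\tag{10}$$

For real $w$, the function $e_w$ is a multiple of the Gaussian with center $w$ and parameter $1/2$.

Given $k\in\mathbb N$, let $V$ be the real span of the functions

$$\partial_t^j\partial_u^\alpha e_{\Gamma(t)+u}\big|_{t=0,\,u=0},\qquad0\le j<k\Lambda,\quad\alpha\in\{0,\dots,k-1\}^d.$$

Replace the derivatives by forward difference quotients of step $\tau$. All of these use the same $n=\Lambda k^{d+1}$ real centers $\Gamma(\tau j)+\tau\alpha$. Letting $\tau\to0$ proves the first property.

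Now fix $\xi$ and take $t_*$ from Lemma 2. Put $t_0=(1-1/\Lambda)t_*$ and $u_0=i\xi-\Gamma(t_0)$. By Lemma 2, $\|u_0\|\le C$. Let $H$ be holomorphic in the disc, with real part equal to the Poisson integral of $\|\operatorname{Re}\Gamma\|^2$. Since $\|\operatorname{Re}\Gamma\|^2$ is subharmonic, it is at most $\operatorname{Re}H$ throughout the disc. On the other hand, $\operatorname{Re}\Gamma(t_*)=0$ and (8) give

$$\operatorname{Re}H(t_0)\le C\int_{\mathbb R}\frac{\Lambda\,(\Lambda|y|)^{2\kappa}}{1+\Lambda^2y^2}\,dy\le C.$$

The integral converges because $2\kappa<1$. This is where $d\ge2$ is used.

By these two bounds and (10), the holomorphic function

$$\Psi(t,s)=e^{H(t_0)-H(t)}\,e_{\Gamma(t)+su_0}$$

has $L^2$ norm at most $C$ for $|t|<1$ and $|s|<2$. Its Taylor coefficients therefore satisfy $\|\Psi_{jl}\|_{L^2}\le C2^{-l}$. By the Leibniz rule, $\Psi_{jl}\in V+iV$ for $j<k\Lambda$ and $l<k$. Since $\Psi(t_0,1)=e_{i\xi}$, we get

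$$\operatorname{dist}(e_{i\xi},V+iV)\le C\sum_{j\ge k\Lambda\ \text{or}\ l\ge k}(1-1/\Lambda)^j2^{-l}\le C\Lambda2^{-k}.$$

The constant does not depend on $\xi$. The choice $k=\lceil\log_2(C\Lambda/\eta)\rceil$ completes the proof. ∎

## Appendix C
## Proof of Results in Section III

Fix $\chi\in C^\infty(\mathbb R^d)$, supported in $(0,1)^d$, with $0\le\chi\le1$ and $\chi=1$ on $Q:=[1/4,3/4]^d$.

*Proof of Theorem 3:* Let $S=\lceil(An)^{1/d}\rceil$, where $A\ge1$ is a constant, and put $N=S^d$ and $h=1/(S\sqrt d)$. Apply Theorem 1 to the $N$ monomials $t^\alpha$, $\alpha\in\{0,\dots,S-1\}^d$, with $D=dS$. They have at most $(CN/n)^{(d+2)n}$ sign patterns with $n$ terms. This is at most $e^{N/10}$ if $A=A(d)$ is large.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sign vectors. Hence some $\sigma\in\{-1,1\}^N$ differs from every pattern in more than $N/4$ places. Define

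$$f(x)=c_1h^r\sum_\alpha\sigma_\alpha\chi(x/h-\alpha).\tag{11}$$

The bumps have disjoint supports in $\mathbb B^d$. For a small constant $c_1$, we have $f\in\mathrm{Lip}^{(r,c_0)}$ and $\|f\|_\infty\le M$.

Let $g\in\mathcal G_{n,\delta}$ and $z\in hQ$. Expanding the squares gives

$$g(z+h\alpha)=e^{-\delta\|z+h\alpha\|^2}\sum_{j=1}^nc_j'\,t_j^\alpha,\qquad t_j=\big(e^{2\delta h\theta_{jl}}\big)_{l=1}^d,$$

with $c_j'$ independent of $\alpha$. Since $t_1^\alpha>0$, a small change of $c_1'$ makes all these values nonzero and preserves the nonzero signs. The result is an $n$-term sign pattern. Thus $\sigma_\alpha g(z+h\alpha)\le0$ for at least $N/4$ indices $\alpha$, while $f(z+h\alpha)=c_1h^r\sigma_\alpha$.

Integrating over $z$, we find a set of volume at least $(h/2)^dN/4\ge c$ on which $|f|=c_1h^r$ and $fg\le0$. As $h\sim n^{-1/d}$, this proves (3). ∎

The lower bounds of Theorem 4 rest on a rank inequality.

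*Lemma 3:* There are $C_1\ge1$ and $c>0$, depending only on $d$, with the following property. Let $k,L\in\mathbb N$ and $h,H,\delta>0$ satisfy

$$(kL)^d\ge2n,\qquad\sqrt\delta\,(L-1)h\le1,\qquad k=1\ \text{ or }\ \sqrt\delta\,H\ge C_1.\tag{12}$$

Consider the points $z_{\mu,\alpha}=z+H\mu+h\alpha$, where $\mu\in\{0,\dots,2k-2\}^d$ and $\alpha\in\{1-L,\dots,L-1\}^d$. Suppose that $f(z_{\mu,\alpha})$ equals $A>0$ for $\alpha=0$ and vanishes otherwise. Then every $g\in\mathcal G_{n,\delta}$ satisfies

$$\sum_{\mu,\alpha}|(f-g)(z_{\mu,\alpha})|^2\ge ck^dA^2.\tag{13}$$

*Proof:* For a function $\phi$, form the square matrix

$$\mathbf M(\phi)=\big(\phi(z+x+y)\,e^{-\delta\|x-y\|^2}\big)_{x,y}.$$

Its rows are indexed by $x=Hu+h\alpha$ and its columns by $y=Hu'-h\alpha'$, where $u,u'\in\{0,\dots,k-1\}^d$ and $\alpha,\alpha'\in\{0,\dots,L-1\}^d$. With $\theta'=(\theta-z)/2$, the parallelogram law gives

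$$\|z+x+y-\theta\|^2+\|x-y\|^2=2\|x-\theta'\|^2+2\|y-\theta'\|^2.$$

Each Gaussian therefore contributes a matrix of rank one, and $\operatorname{rank}\mathbf M(g)\le n$.

By (12), $\delta\|h(\alpha+\alpha')\|^2\le4d$. So the weight $e^{-\delta\|x-y\|^2}$ is at least $e^{-4d}$ if $u=u'$. If $u\ne u'$, it is at most $e^{4d-C_1^2\|u-u'\|^2/2}$. Choose $C_1$ so that the sum of the latter bounds over all nonzero $u-u'\in\mathbb Z^d$ is at most $e^{-4d}/2$.

The entries of $\mathbf M(f)$ vanish unless $\alpha=\alpha'$. Its diagonal entries are at least $Ae^{-4d}$, and its off-diagonal part has norm at most $Ae^{-4d}/2$ by the Schur test. Hence all its singular values are at least $Ae^{-4d}/2$. The Eckart–Young theorem yields

$$\|\mathbf M(f-g)\|_F^2\ge c\big((kL)^d-n\big)A^2\ge c(kL)^dA^2/2.$$

On the left, the entries with prescribed $u+u'$ and $\alpha-\alpha'$ have squared weights summing to at most $2L^d$. This proves (13). ∎

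We also use three standard facts under (4); see [3], [20].

- **(F1)** For $h\le1$, a sum of $N$ disjointly supported translates of $\pm\chi(\cdot/h)$ has Besov quasi-norm at most $CN^{1/p}h^{d/p-r}$.
- **(F2)** The class $\mathcal B_p^r$ is bounded in $B^{r-d\nu}_{2,\infty}$. By Jackson's theorem, its distance from $\mathcal P_s^d$ in $L^2(\mathbb B^d)$ is at most $Cs^{-(r-d\nu)}$.
- **(F3)** In a sufficiently smooth orthonormal Daubechies basis, the wavelet coefficients at level $j\ge0$ of a function of Besov quasi-norm at most one have $\ell^p$ quasi-norm at most $C2^{-jd(\gamma-\nu)}$.

*Proof of Theorem 4, Lower Bounds:* For $H\ge2Lh$, consider the comb

$$F(x)=A\sum_{\mu\in\{0,\dots,2k-2\}^d}\chi\Big(\frac{x-x_0-H\mu}{h}\Big),\qquad A=h^{r-d/p}k^{-d/p}.$$

By (F1), its quasi-norm is at most $C$. As $z$ runs over $x_0+hQ$, the points $z_{\mu,\alpha}$ sweep out disjoint sets. These sets and the support of $F$ lie in a cube of side $2kH$. Suppose that this cube is in $\mathbb B^d$, that $f=\eta F$ on it for some $0<\eta\le1$, and that (12) holds. Integrating (13) over $z$ gives

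$$\|f-g\|_\rho\ge c\,\eta\,h^{d(\gamma-\nu)}k^{-d\nu}\qquad(g\in\mathcal G_{n,\delta}).\tag{14}$$

*(a) One spike.* For $1\le\Delta<\infty$, take $k=1$, $L=\lceil(2n)^{1/d}\rceil$, $h=c_2/(L\sqrt\Delta)$, and $H=2Lh$, where $c_2$ is a small constant. Then (12) holds for all $\delta\le\Delta$. Hence

$$E_n(\Delta)\ge c\,(n\Delta^{d/2})^{-(\gamma-\nu)}.\tag{15}$$

Since $E_n$ is nonincreasing in $\Delta$, this proves the lower bound in the first assertion.

*(b) The range $0<a<1$.* Let $\Delta=n^{2a/d}$. For each integer $0\le l\le\log_4\Delta$, reserve a cube in $\mathbb B^d$ of side $\ell\sim1/\log n$, $\ell\le1$, with the cubes disjoint. In cube $l$, place a comb with

$$H=\min\{C_12^{-l},\ell/2\},\quad k=\Big\lfloor\frac{\ell}{2H}\Big\rfloor,\quad L=\Big\lceil\frac{(2n)^{1/d}}{k}\Big\rceil,\quad h=\frac{H}{2C_1L}.$$

Condition (12) holds for $4^l\le\delta\le4^{l+1}$. For $l=0$ we have $k=1$, so it holds for all $\delta\le4$. Thus every $\delta\le\Delta$ is covered by some comb. Moreover, $k\le\sqrt\Delta\le n^{1/d}$ and $kH\ge\ell/4$, so $h\ge c\ell n^{-1/d}$.

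The sum of these combs, multiplied by $\eta=c(\log n)^{-\max\{1,1/p\}}$, belongs to $\mathcal B_p^r$. By (14),

$$E_n(n^{2a/d})\ge c(\log n)^{-C}n^{-(\gamma-\nu)-a\nu}.$$

Together with (15), this gives the exponent $\beta(a)$.

*(c) The range $a\ge1$.* It suffices to bound $E_n(\infty)$. By (F1), the function (11) belongs to $\mathcal B_p^r$ when $c_1$ is small. Hence $E_n(\infty)\ge cn^{-\gamma}$.

Next, let $f$ be the sum of two functions placed in disjoint parts of the ball. The first is a fixed smooth bump, equal to a positive constant on a cube. The second is the spike of (a) for $\Delta=C_2n^{2/d}$. Both are scaled by constants so that $f\in\mathcal B_p^r$.

If $\delta\le\Delta$, the spike gives $\|f-g\|_\rho\ge cn^{-2(\gamma-\nu)}$. If $\delta>\Delta$, apply Lemma 3 on the cube where $f$ is constant, with $L=1$, $k=\lceil(2n)^{1/d}\rceil$, and $H=c_3/k$ for a small constant $c_3$. Condition (12) holds when $C_2$ is large. Integrating (13) over $z$ in a cube of side $H$ gives $\|f-g\|_\rho\ge c$. Hence $E_n(\infty)\ge cn^{-2(\gamma-\nu)}$.

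*(d) Clipping.* Assume that $r>d/p$ and $\|f\|_\infty\le M/2$. If clipping changes one of the values $g(z_{\mu,\alpha})$, the error at that point is at least $M/2$. So (13) holds for $\pi_Mg$ with right side $\min\{ck^dA^2,M^2/4\}$.

For the combs, $k^dA^2\le1$, so (14) is unchanged up to a constant. For the smooth bump in (c), the squared error is at least $cH^d\ge c/n$. This suffices because $\gamma-\nu>1/2$. The bound obtained from (11) already allows clipping. ∎

*Proof of Theorem 4, Upper Bounds:* For the first assertion, take the $(s+1)^d$ centers $\alpha/(s\sqrt d)$ with $\alpha\in\{0,\dots,s\}^d$. With $\tau=2\delta/(s\sqrt d)$, the span of the corresponding Gaussians contains

$$e^{-\delta\|x\|^2}\prod_{l=1}^d\Big(\frac{e^{\tau x_l}-1}{\tau}\Big)^{\alpha_l}.$$

This function tends to $x^\alpha$ uniformly on $\mathbb B^d$ as $\delta\to0$. The polynomials supplied by (F2) form a bounded subset of $\mathcal P_s^d$, so one small $\delta$ serves every $f$. Taking $s\sim n^{1/d}$ proves the claim.

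For the second assertion, fix $0<\epsilon<1$ and let

$$n=2^{Jd},\qquad J_0=\lfloor\min\{a,1\}J\rfloor,\qquad\delta=4^{J_0}/2\le n^{2a/d}.$$

Expand $f$ in the scaling functions of level $J$ and the wavelets of levels $j\ge J$. We use a Daubechies basis of class $C^R$, with $R$ chosen below, and consider only the basis functions whose support meets the open ball.

Keep all the $\mathcal O(n)$ scaling functions. For $J\le j\le J+J_0$, keep the $2^{(J+J_0-j)d}$ largest wavelet coefficients of level $j$. Discard the remaining terms. After the $N$ largest entries of a sequence are removed, its $\ell^2$ norm is at most $N^{-\nu}$ times its original $\ell^p$ quasi-norm. By (F3), the discarded part has norm at most

$$C\sum_{j=J}^{J+J_0}2^{-jd(\gamma-\nu)}2^{-(J+J_0-j)d\nu}+C2^{-(J+J_0)d(\gamma-\nu)}\le Cn^{-\beta(a)}\log n,\tag{16}$$

because the largest term of the sum is its first or its last.

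We now replace each retained basis function $\omega$, of level $j$, by Gaussians. Let $x_0$ be a point of the open ball within distance $C2^{-J_0}$ of its support. Put

$$\Omega=2^{j-J_0},\qquad u(y)=\omega(x_0+2^{-J_0}y)\,e^{\|y\|^2/2}.$$

The function $u$ is supported in a ball of radius $C/\Omega$ inside $\{\|y\|\le C\}$. Since $2^{jd/2}\le n$, its derivatives of order $l\le R$ are at most $Cn\Omega^l$. Fourier inversion gives

$$\omega(x_0+2^{-J_0}y)=\int\hat u(\xi)\,e^{i\xi\cdot y-\|y\|^2/2}\,d\xi,\qquad|\hat u(\xi)|\le\frac{Cn\,\Omega^{-d}}{(1+\|\xi\|/\Omega)^R}.$$

The part of the integral with $\|\xi\|>n^\epsilon\Omega$ has $L^2$ norm at most $Cn^{1-\epsilon(R-d)}$. Choose $R$ so that this is at most $Cn^{-\gamma-1}$.

Apply Theorem 2 with frequency bound $n^\epsilon\Omega$ and $\eta=n^{-\gamma-2}$. The remaining part of the integral is within $Cn^{-\gamma-1}$ of $V+iV$. Take real parts and return to the variable $x$. We find that $\omega$ is within $Cn^{-\gamma-1}$ of a linear space that depends only on $x_0$ and $j$. Every element of this space is a limit of sums of at most $C\Omega^dn^{(d+3)\epsilon}$ Gaussians with parameter $\delta$ and centers in $\mathbb B^d$.

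The scaling functions can share $C2^{J_0d}$ points $x_0$, with $\Omega^d=2^{(J-J_0)d}$ at each point. At wavelet level $j$, at most $2^{(J+J_0-j)d}$ points are needed, with $\Omega^d=2^{(j-J_0)d}$. In both cases, the number of points times $\Omega^d$ is $\mathcal O(n)$. Thus $Cn^{1+(d+3)\epsilon}\log n$ Gaussians suffice in total.

There are $\mathcal O(n)$ retained coefficients, each bounded by $C$, so the replacement adds at most $Cn^{-\gamma}$ to (16). Since $\epsilon$ is arbitrary and $E_n(n^{2a/d})$ is nonincreasing in $n$, the upper bound follows. Clipping does not increase the error when $\|f\|_\infty\le M$. ∎

*Proof of Corollary 2:* If $b<b^*$, Theorem 4 provides a target for which every admissible output has squared error at least $m^{-2b\beta(a)-o(1)}$. This is not $\mathcal O(m^{-2r/(2r+d)})$.

Let $b>b^*$ and $\eta=m^{-r/(2r+d)}$. Since $r>d/p$, the class $\mathcal B_p^r$ contains an $\eta$-net $\mathcal N$ in the uniform norm with $\log|\mathcal N|\le C\eta^{-d/r}$ [5]. By the oracle inequality for a finite bounded class [8, Ch. 7], the empirical risk minimizer $\tilde f$ over $\mathcal N$ satisfies

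$$E\|\tilde f-f_\rho\|_\rho^2\le C\Big(\eta^2+\frac{1+\log|\mathcal N|}{m}\Big)\le C\eta^2.$$

As $\tilde f\in\mathcal B_p^r$, Theorem 4 gives an admissible $g$ with $\|\tilde f-g\|_\rho\le C\eta$. The algorithm returns $\pi_Mg$. ∎
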